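# Near-Optimal Angles at Every Local Minimum of an Angular Regularizer with More Classes than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular regularization trains a multi-class support vector machine (MSVM) while enlarging the smallest angle between its $K$ coefficient vectors in $\mathbb R^D$. Its known descent guarantee requires $K\le D$. We treat $K>D$ for unit-length coefficient vectors, and measure them by their coherence, the cosine of the smallest angle. We first prove an obstruction. For infinitely many $(K,D)$, every $C^2$ regularizer whose gradient flow never shrinks the smallest angle has a second-order stationary point with coherence $\Omega(\sqrt{K-D})$ times the optimum. We then give an explicit smooth regularizer whose second-order stationary points all have coherence at most $60\lceil\log_2(K/D)\rceil^{1/2}$ times the Welch lower bound. Each of its local minima therefore has optimal coherence up to a constant factor when $K=O(D)$, and up to $O(\sqrt{\log D})$ for all $K>D$. Descent attains this coherence from any start in polynomially many steps. Finally, for bounded feature norms and a fixed regularization weight, every second-order stationary point of a smoothed angle-regularized MSVM solves the unsmoothed problem up to an additive $O(\sqrt{\log K/D})$.

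## 1 Introduction

A multi-class SVM [Crammer and Singer, 2001] represents each of $K$ classes by a coefficient vector in $\mathbb R^D$. Li *et al.* [2017] proposed to widen its decision regions by enlarging the minimal angle between these vectors. Since that angle is nonsmooth, they optimize a log-determinant surrogate that evens out the singular values of the coefficient matrix. They justify it by showing that small gradient steps never decrease the minimal angle.

This guarantee needs linearly independent coefficient vectors. When classes outnumber features, the determinant vanishes. This is common in face recognition and language modeling, and it already occurs in the Yeast data of Li *et al.*, where $K=10$ and $D=8$. Maximizing the minimal angle then becomes the problem of packing lines in $\mathbb R^D$. Is there still a smooth regularizer that local optimization can be trusted to minimize?

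Table 1 shows that the two natural candidates fail. Two copies of an orthonormal basis have equal singular values and a zero angle. The minimal angle itself has local optima at $\arccos(1/3)\approx70.5^\circ$, in dimensions where angles close to $90^\circ$ are possible.

Table 1: Coherence at the worst local minimum

| Regularizer | Number of classes | Coherence |
|---|---|---|
| Spread of the singular values | $K=2D$ | $1$ |
| Minimal angle | $K=2D-2$ | at least $1/3$ |
| This paper | every $D<K\le 2D$ | at most $60\sqrt{K-D}/D$ |

We show that a smooth maximum of the two candidates succeeds, provided the second is measured by an average correlation with a suitable weight. The average term ensures that most classes have few near-worst pairs, which leaves them room to move. When $K$ is close to $D$, a rank argument then finds a joint motion of the classes that lowers the regularizer, unless the coherence is already near its optimum.

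Our contributions are the following.

- We prove that a smooth regularizer which always respects the minimal angle inherits its bad stationary points (Theorem 1).
- We define a regularizer whose second-order stationary points all have coherence within $O(\sqrt{\log(2K/D)})$ of the Welch bound (Theorem 2). To our knowledge, this is the first constant-factor guarantee on worst-case coherence at all local minima throughout $D<K=O(D)$.
- We prove that second-order stationary points of the smoothed training objective are nearly globally optimal in high dimension (Theorem 3).

Section 2 defines the regularizer and states the results, and Section 3 proves the guarantees. Section 4 discusses related work and Section 5 concludes. The paper is theoretical, and constants are not optimized.

## 2 Methods

### 2.1 Multi-class SVM and the Minimal Angle

Let $D\ge2$, and let $\mathcal M$ be the manifold of matrices $W\in\mathbb R^{D\times K}$ with unit columns $w_1,\dots,w_K$. For samples $(x_l,y_l)$, $l=1,\dots,m$, the MSVM loss is

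$$L(W)=\frac1m\sum_{l=1}^m\max_k\big(\mathbf 1[k\ne y_l]+w_k^\top x_l-w_{y_l}^\top x_l\big).$$

Put $g_{ij}=w_i^\top w_j$, $n=K(K-1)/2$ and $g=(g_{ij})_{i<j}\in\mathbb R^n$. As in [Li *et al.*, 2017], the angle between two classes is $\arccos|g_{ij}|$. Maximizing the minimal angle means minimizing the *coherence*

$$\mu(W)=\max_{i<j}|g_{ij}|.$$

For $K>D$, the bound of Welch [1974] states that

$$\mu(W)\ \ge\ \Big(\frac1n\sum_{i<j}g_{ij}^2\Big)^{1/2}\ \ge\ \omega:=\sqrt{\frac{K-D}{D(K-1)}}.\tag{1}$$

Note that $1/D\le\omega\le1/\sqrt D$.

A tangent vector at $W$ is a matrix $Z$ with columns $z_i\perp w_i$. We call $W$ an *$\varepsilon$-second-order stationary point* ($\varepsilon$-SOSP) of $F:\mathcal M\to\mathbb R$ if the Riemannian gradient and Hessian satisfy

$$\|\operatorname{grad}F\|_F\le\varepsilon,\qquad \operatorname{Hess}F[Z,Z]\ge-\varepsilon\|Z\|_F^2\quad\text{for all tangent }Z.$$

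An SOSP is a $0$-SOSP. Every local minimum of a $C^2$ function is an SOSP.

### 2.2 The Cost of Following the Minimal Angle

Call a $C^2$ function $\Phi$ on $\mathcal M$ *aligned* if $\mu$ never increases along a trajectory of $\dot W=-\operatorname{grad}\Phi$. This is the continuous-time form of the property that Li *et al.* establish for their surrogate.

**Theorem 1.** *Let $b,s\ge2$ be integers, $K=bs$ and $D=K-b+1$. Then $\mu$ has a local minimum $W_0\in\mathcal M$ with*

$$\mu(W_0)=\frac1{2s-1}\ \ge\ \frac{\sqrt{K-D+1}}3\,\omega .$$

*Every aligned function has an SOSP with the same Gram matrix as $W_0$.*

**Proof.** Let $\kappa=1/(2s-1)$ and split the classes into $b$ blocks of size $s$. Let $G_0$ have unit diagonal, entries $-\kappa$ within blocks and entries $\kappa$ between blocks. Its eigenvalue is $1+\kappa$ on vectors summing to zero in each block, and $\kappa K$ on the all-ones vector. Its kernel consists of the block-constant vectors of sum zero and has dimension $b-1$. Hence $G_0=W_0^\top W_0$ for some $W_0\in\mathcal M$. The stated inequality follows from $\omega\le\sqrt b/D\le1/(\sqrt b\,(s-1))$.

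We claim that if $\mu(W)\le\kappa$ and $E=W^\top W-G_0$ is small enough, then $E=0$. The matrix $E$ has zero diagonal, is nonnegative within blocks, and is nonpositive between blocks. The projector $\Pi$ onto $\ker G_0$ has entries $1/s-1/K\ge1/K$ within blocks and $-1/K$ between blocks. Therefore

$$\operatorname{tr}(\Pi E)\ge\frac1K\sum_{i,j}|E_{ij}|.$$

In an orthonormal basis adapted to the range and kernel of $G_0$, write $W^\top W=\begin{pmatrix}A&B\\B^\top&C\end{pmatrix}$. The $D\times D$ block $A$ has a bounded inverse, and $\|B\|\le\|E\|$. Since the whole matrix has rank at most $D$, we have $C=B^\top A^{-1}B$. Thus $\operatorname{tr}(\Pi E)=\operatorname{tr}C=O(\|E\|^2)$. This proves the claim, so $W_0$ is a local minimum.

Let $\Phi$ be aligned, and let $W_*$ minimize it on the compact set $\mathcal N=\{W:W^\top W=G_0\}$. Suppose $W_*$ is not an SOSP. If the gradient is nonzero, a nonconstant trajectory starts at $W_*$. Otherwise the Hessian has a negative eigenvalue, and the unstable manifold theorem gives a nonconstant trajectory tending to $W_*$ in backward time. In both cases there are points arbitrarily close to $W_*$ with $\mu\le\kappa$ and $\Phi<\Phi(W_*)$. By the claim they lie in $\mathcal N$, a contradiction. □

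Here $K\le2D$, so Theorem 2 below shows that the optimal coherence is at most $60\omega$. Alignment thus loses a factor $\Omega(\sqrt{K-D})$. The case $s=2$ is the second row of Table 1.

### 2.3 A New Angular Regularizer

**A Two-Term Regularizer** Let $K>D$. Set $q=2\lceil\log_2(K/D)\rceil$, and let $p$ be the smallest positive even integer with $0.9^p\le(pK)^{-10}$. Then $p=O(\log K)$, and

$$p\ge94\ln K,\qquad q\le p/30,\qquad n^{2/p}\le2.\tag{2}$$

Define the average correlation and the regularizer by

$$\rho(W)=\Big(\frac1n\sum_{i<j}g_{ij}^q\Big)^{1/q},\qquad \widehat{\mathcal R}(W)=\Big(\sum_{i<j}g_{ij}^p+\big(8\rho(W)\big)^p\Big)^{1/p}.\tag{3}$$

By (1) we have $\rho\ge\omega>0$, so $\widehat{\mathcal R}$ is smooth on $\mathcal M$. It is invariant under rotations, sign flips and relabeling of classes, and it satisfies $\mu\le\widehat{\mathcal R}\le9\mu$.

When $K\le2D$ we have $q=2$. In terms of the singular values $\sigma_1,\dots,\sigma_D$ of $W$,

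$$\rho^2=\omega^2+\frac1{K(K-1)}\sum_{i=1}^D\Big(\sigma_i^2-\frac KD\Big)^2 .$$

So $\widehat{\mathcal R}$ combines the minimal angle with uniformity of singular values, the two quantities considered by Li *et al.*

**Connection between $\widehat{\mathcal R}$ and the Optimal Angle** The following is our main result.

**Theorem 2.** *Let $K>D\ge2$. Every $(pK)^{-10}$-SOSP $W$ of $\widehat{\mathcal R}$ on $\mathcal M$, and in particular every local minimum, satisfies*

$$\mu(W)\le60\sqrt{\lceil\log_2(K/D)\rceil}\ \sqrt{\frac{K-D}{D(K-1)}}.$$

**Corollary 1.** *For a universal constant $C$, every such point satisfies*

$$\mu(W)\le C\sqrt{\min\{\log(2K/D),\ \log D\}}\ \min_{V\in\mathcal M}\mu(V).$$

*One is reached from any start by $K^{O(1)}$ gradient and negative-curvature steps.*

**MSVM with Angular Regularization** The training problem is $\min_{\mathcal M}(L+\beta\mu)$, which is neither smooth nor convex. Assume $K,D\ge3$ and $\|x_l\|\le C_1$ with $C_1>0$. Put $\eta=\sqrt{(D-2)\ln K}$ and $\alpha=\eta/C_1$. Let $\widehat L$ be $L$ with each $\max_k(\cdot)$ replaced by $\alpha^{-1}\ln\sum_k\exp(\alpha\,\cdot)$, and let

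$$\widehat\mu(W)=\frac1\eta\ln\sum_{i<j}2\cosh(\eta g_{ij}).$$

**Theorem 3.** *Under these assumptions, let $\beta\ge0$ and $\delta=\sqrt{\ln K/(D-2)}$.*

*(a) Every SOSP $W$ of $\widehat L+\beta\widehat\mu$ on $\mathcal M$ satisfies*

$$L(W)+\beta\mu(W)\le\min_{\mathcal M}(L+\beta\mu)+(7C_1+18\beta)\,\delta .$$

*(b) If $K\ge2D$, every SOSP $W$ of $\widehat L+\beta\widehat{\mathcal R}$ on $\mathcal M$ satisfies*

$$L(W)+\beta\widehat{\mathcal R}(W)\le\min_{\mathcal M}(L+\beta\widehat{\mathcal R})+7C_1\delta+O\big(\beta\log K/\sqrt D\big),$$

*with a universal implied constant.*

The sample size and the labels are arbitrary. Smoothing is necessary: by Theorems 1 and 2, for $K=2D-2$ the unsmoothed objective has a local minimum with gap at least $\beta(1/3-60\omega)$, even when the loss is constant.

## 3 Analysis

### 3.1 Three Lemmas

**Lemma 1.** *Let $F(W)=f(W)+\Psi(g)$, with $f$ and $\Psi$ twice continuously differentiable near the point considered. Let $S$ be symmetric with zero diagonal and $S_{ij}=\partial\Psi/\partial g_{ij}$. Put*

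$$\lambda_i=w_i^\top\nabla_{w_i}f+\sum_{j\ne i}S_{ij}g_{ij},\qquad M=S-\operatorname{diag}(\lambda).$$

*Then $\operatorname{grad}F=\nabla f+WM$. For tangent $Z$, with $u_{ij}=z_i^\top w_j+w_i^\top z_j$,*

$$\operatorname{Hess}F[Z,Z]=\operatorname{tr}(ZMZ^\top)+\nabla^2f[Z,Z]+\nabla^2\Psi[u,u].$$

**Proof.** The Euclidean gradient is $\nabla f+WS$, and projecting its $i$-th column onto $w_i^\perp$ subtracts $\lambda_iw_i$. Along the geodesic with velocity $Z$ we have $\ddot w_i=-\|z_i\|^2w_i$. Hence $\dot g_{ij}=u_{ij}$ and $\ddot g_{ij}=2z_i^\top z_j-(\|z_i\|^2+\|z_j\|^2)g_{ij}$. Apply the chain rule. □

Call a function *$(\Lambda,\Gamma)$-regular* at a point if its gradient has $\ell_1$-norm at most $\Lambda$, and its Hessian is dominated by a nonnegative diagonal matrix of trace at most $\Gamma$. As a function of $g$, the regularizer $\widehat{\mathcal R}$ is a norm and hence convex. We use the convention $0^0=1$.

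**Lemma 2.** *Write $t=\widehat{\mathcal R}(W)$, $\theta=(8\rho/t)^p\le1$ and $a=\theta t/(n\rho^q)$. For $f=0$ and $\Psi=\widehat{\mathcal R}$,*

$$\lambda_i=\sum_{j\ne i}\big(t(g_{ij}/t)^p+ag_{ij}^q\big),\qquad\sum_i\lambda_i=2t,\tag{4}$$

$$\nabla^2\Psi[u,u]\le\sum_{i<j}c_{ij}u_{ij}^2+\frac{(p-q)a}{n\rho^q}\Big(\sum_{i<j}g_{ij}^{q-1}u_{ij}\Big)^2,\tag{5}$$

*where $c_{ij}=\frac pt(g_{ij}/t)^{p-2}+(q-1)ag_{ij}^{q-2}$. Moreover, $\Psi$ is $(10,66p/t)$-regular at $g$.*

**Proof.** Differentiation gives $S_{ij}=(g_{ij}/t)^{p-1}+ag_{ij}^{q-1}$. Together with $\sum_{i<j}(g_{ij}/t)^p=1-\theta$, this yields (4). Concavity of $x^{1/p}$ gives $\nabla^2\Psi\preceq p^{-1}t^{1-p}\nabla^2(\Psi^p)$, and expanding the right side yields (5).

By Hölder's inequality, $\sum_{i<j}|S_{ij}|\le n^{1/p}+\theta t/\rho\le10$. By Cauchy–Schwarz, the last term of (5) is at most $(p-q)a\sum_{i<j}g_{ij}^{q-2}u_{ij}^2$. By Hölder again, the resulting diagonal bound has trace at most

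$$\frac pt\big(n^{2/p}+\theta t^2/\rho^2\big)\le\frac pt(2+64).\qquad\square$$

The next lemma supplies the joint motion. It allows each class to move in its own subspace, and it needs no information about the positive eigenvalues of the matrix.

**Lemma 3.** *Let $M_0$ be a symmetric $K\times K$ matrix of rank at most $k$. For $i$ in a set $U$, let $V_i\subseteq\mathbb R^D$ have dimension $d\ge1$, and let $B_i$ be a positive definite operator on $V_i$ with $\operatorname{tr}B_i\le d\tau$, where $\tau>0$. Suppose that*

$$-\operatorname{tr}(ZM_0Z^\top)\le\sum_{i\in U}z_i^\top B_iz_i$$

*whenever $z_i\in V_i$ for $i\in U$ and the other columns of $Z$ vanish. Then*

$$\sum_{i\in U}-(M_0)_{ii}\le kD\tau/d .$$

**Proof.** We may discard the indices with $(M_0)_{ii}\ge0$. The form $Q(Z)=-\operatorname{tr}(ZM_0Z^\top)$ has rank at most $kD$ on $\mathbb R^{D\times K}$, hence also on $\bigoplus_{i\in U}V_i$. Its eigenvalues relative to $\bigoplus B_i$ are at most $1$, so they sum to at most $kD$. Computing this trace block by block gives

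$$\sum_{i\in U}-(M_0)_{ii}\operatorname{tr}B_i^{-1}\le kD.$$

Finally, $\operatorname{tr}B_i^{-1}\ge d^2/\operatorname{tr}B_i\ge d/\tau$. □

### 3.2 Proof of Theorem 2

If $D\le60$, then $60\omega\ge1$ and there is nothing to prove. Assume $D>60$. Put $N=pK$ and $\varepsilon=N^{-10}$, and keep the notation of Lemmas 1 and 2. We repeatedly use

$$0.9^p\le N^{-10},\qquad 1/D\le\rho\le1,\qquad t\ge8\rho,\qquad t\ge\mu .$$

**Step 1: every class has room to move.** Call a pair *tight* if $|g_{ij}|>0.9t$. Call a class *crowded* if it belongs to more than $D/2$ tight pairs. Let $r$ be the number of crowded classes and $U$ the set of the other classes. Since $0.9t\ge7.2\rho$, at most $n\,7.2^{-q}$ pairs are tight. Using $2n\le K^2\le2^qD^2$,

$$r\le\frac{4n}D\,7.2^{-q}\le2D\,(2/7.2)^q\le D/2.\tag{6}$$

For $i\in U$, let $J_i$ be the set of its tight partners. For crowded $i$, let $J_i$ be the set of the other crowded classes. In both cases $|J_i|\le D/2$. We can therefore choose a subspace $V_i$ of dimension

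$$d=\lceil D/2\rceil-2\ge7D/15$$

that is orthogonal to $w_i$, to $\sum_{j\ne i}g_{ij}^{q-1}w_j$, and to all $w_j$ with $j\in J_i$. Define

$$H_i=\sum_{j\notin J_i\cup\{i\}}c_{ij}w_jw_j^\top,\qquad h_i=\operatorname{tr}H_i .$$

Suppose $z_i\in V_i$ for all $i$. Then $Z$ is tangent and the last term of (5) vanishes. Since $u_{ij}^2\le2(z_i^\top w_j)^2+2(z_j^\top w_i)^2$, the Hessian condition gives

$$-\operatorname{tr}(ZMZ^\top)\le\sum_iz_i^\top(2H_i+\varepsilon I)z_i.\tag{7}$$

Moving class $i$ alone and averaging over an orthonormal basis of $V_i$, we obtain

$$\lambda_i\le2h_i/d+\varepsilon.\tag{8}$$

**Step 2: the average term is active.** We show that $\theta\ge N^{-4}$. Let $m_i$ be the maximum of $(g_{ij}/t)^{p-2}$ over $j\notin J_i\cup\{i\}$. Then

$$h_i\le\frac{Nm_i}t+(q-1)a\sum_{j\ne i}g_{ij}^{q-2}\le\frac{Nm_i}t+\frac{q\theta t}{\rho^2}.\tag{9}$$

Substitute this in (8), and use $2/d\le4.3/D$, $t\ge8/D$, $\rho\ge1/D$ and $q\le p/30$:

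$$\lambda_i/t\le0.07\,NDm_i+N\theta+N^{-9}.\tag{10}$$

For $i\in U$ we have $m_i\le0.9^{p-2}\le1.24N^{-10}$, so

$$\lambda_i/t\le\zeta:=N\theta+N^{-8}.$$

Now let $i$ be crowded. Every $j\notin J_i\cup\{i\}$ lies in $U$, so (4) gives $(g_{ij}/t)^p\le\lambda_j/t\le\zeta$. Treating tight and non-tight pairs separately, and using $0.9^p\le\zeta$, we get $m_i\le\zeta/0.81$. By (10), $\lambda_i/t\le ND\zeta$.

Summing over all classes and using (4) gives $2\le KND\zeta\le N^3\zeta$. Hence $\theta\ge N^{-4}$. In particular $\theta\ge0.9^p$, which means

$$\mu\le t\le\tfrac{80}9\rho.\tag{11}$$

It remains to prove $\rho^2\le20q\,\omega^2$. The theorem then follows from (11), because $\frac{80}9\sqrt{40}<60$.

**Step 3: the classes in $U$ carry the average.** By (6) and (11), the pairs of two crowded classes contribute to $\sum_{i<j}g_{ij}^q$ at most

$$\frac{r^2}2t^q\le\frac{8n}{D^2}\Big(\frac{80/9}{7.2^2}\Big)^qn\rho^q\le4\,(0.343)^q\,n\rho^q\le\frac{n\rho^q}2 .$$

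Therefore

$$\sum_{i\in U}\sum_{j\ne i}g_{ij}^q\ge n\rho^q/2.\tag{12}$$

We also record a bound that absorbs the error terms. By Step 2,

$$a(K-1)\rho^{q-2}=\frac{2\theta t}{K\rho^2}\ge16N^{-5}.$$

For $i\in U$ we have $Nm_i/t\le N^{-8}$, and $dN^{-7}/2\le N^{-6}$. The first inequality of (9) then gives

$$\frac{2h_i}d+N^{-7}\le\frac{2a}d\Big((q-1)\sum_{j\ne i}g_{ij}^{q-2}+\frac{(K-1)\rho^{q-2}}{20}\Big)\qquad(i\in U).\tag{13}$$

**Step 4: the case $K>2D$.** Here $q\ge4$ and $\omega^2\ge1/(2D)$. Define $\rho_i\ge0$ by $(K-1)\rho_i^q=\sum_{j\ne i}g_{ij}^q$. By (12), some $i\in U$ has $\rho_i^q\ge\rho^q/4$. For this class, $\rho^2\le2\rho_i^2$ and $\rho^{q-2}\le4\rho_i^{q-2}$. Combining (4), (8), (13) and Hölder's inequality,

$$a(K-1)\rho_i^q\le\lambda_i\le\frac{2a}d(K-1)\Big(q-1+\frac15\Big)\rho_i^{q-2}.$$

Hence $\rho^2\le2\rho_i^2\le4q/d\le20q\,\omega^2$.

**Step 5: the case $K\le2D$.** Here $q=2$, and $\omega$ can be as small as $1/D$. The single-class bound (8) only reaches the scale $1/\sqrt D$, so we move the classes jointly.

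We first show that the smallest singular value $\sigma$ of $W$ is at least $N^{-2}$. Suppose not, and take a unit vector $\xi$ with $\|W^\top\xi\|=\sigma$. By (4), some class has $\lambda_i\ge2t/K$. Move it alone along $z_i=\xi-(w_i^\top\xi)w_i$. Then $1/2\le\|z_i\|^2\le1$ and $|u_{ij}|\le2\sigma$. Lemmas 1 and 2, with $t\ge8/K$, give

$$\operatorname{Hess}\widehat{\mathcal R}[Z,Z]\le-\frac tK+\frac{264p\sigma^2}t\le-\frac8{K^2}+33N^{-3}<-\varepsilon,$$

a contradiction.

So the orthogonal projector $\Pi$ onto $\ker W$ has rank $K-D$. Put $M_0=\Pi M\Pi$. The gradient condition $\|WM\|_F\le\varepsilon$ gives $\|(I-\Pi)M\|\le\varepsilon/\sigma$ in operator norm. Thus

$$\|M-M_0\|\le2\varepsilon/\sigma\le2N^{-8}.$$

By (7), Lemma 3 applies with $k=K-D$ and with $B_i$ the compression of $2H_i+N^{-7}I$ to $V_i$. By (13), we may take $\tau=2.1\,a(K-1)/d$.

On the other hand, (4) and (12) give

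$$\sum_{i\in U}-(M_0)_{ii}\ge\frac{an\rho^2}2-2KN^{-8}\ge0.49\,an\rho^2,$$

because $an\rho^2=\theta t\ge8N^{-5}$. Lemma 3 now yields

$$0.49\,an\rho^2\le\frac{2.1\,a(K-1)(K-D)D}{d^2}.$$

Since $d\ge7D/15$, we conclude that $\rho^2\le40(K-D)/(KD)\le20q\,\omega^2$. □

### 3.3 Proof of Corollary 1

Write $\mu^*=\min_{\mathcal M}\mu$. The factor $\sqrt{\log(2K/D)}$ follows from Theorem 2 and (1), and this settles the case $K<2D$.

For $K\ge2D$ we use the higher-order bound of Welch [1974]. For every integer $r\ge1$,

$$(\mu^*)^{2r}\ge\frac{K/B_r-1}{K-1},\qquad B_r=\binom{D+r-1}r .$$

Take $r=\lfloor\log_D(K/2)\rfloor$. Then $B_r\le D^r\le K/2$, so $(\mu^*)^{2r}\ge1/(2B_r)$. As $B_r\le(e(D+r)/r)^r$, it follows that

$$(\mu^*)^2\ge\frac1{4e}\min\{1,r/D\}.$$

Also $K<2D^{r+1}$, so $\lceil\log_2(K/D)\rceil\le3r\log_2D$. Theorem 2 gives

$$\mu(W)^2\le\min\{1,\ 10800\,r\log_2D/D\}=O(\log D)\,(\mu^*)^2 .$$

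The step count is a standard argument [Boumal *et al.*, 2019]. The function $\widehat{\mathcal R}$ is composed of a quadratic map and norms with even exponents $O(\log K)$, each evaluated where the norm is at least $1/D$. Its first three derivatives along unit-speed geodesics are therefore bounded by some $T=K^{O(1)}$ with $T\ge1$.

Suppose $W$ is not an $\varepsilon$-SOSP. Take a geodesic step of length $\varepsilon/T$, along the negative gradient if its norm exceeds $\varepsilon$, and otherwise along a suitably signed lowest eigenvector of the Hessian. By Taylor's theorem, $\widehat{\mathcal R}$ drops by at least $\varepsilon^3/(3T^2)$. Since $0\le\widehat{\mathcal R}\le9$, there are at most $K^{O(1)}$ steps. □

### 3.4 Proof of Theorem 3

Let $F=\widehat L+\beta\Omega(g)$, where $\Omega$ is convex and is $(\Lambda,\Gamma)$-regular at an SOSP $W$ of $F$. Each summand of $\widehat L$ is a convex, $(2,\alpha)$-regular function of the scores $W^\top x_l$. Apply Lemma 1 with $f=\widehat L$ and $\Psi=\beta\Omega$. Then $\nabla\widehat L=-WM$, and

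$$\sum_{i,j}|M_{ij}|\le2C_1+4\beta\Lambda .$$

Fix $V\in\mathcal M$ and put $\Delta=V-W$, with columns $\Delta_i$ of norm at most $2$. The matrix $V^\top V-W^\top W$ has zero diagonal, so convexity gives

$$F(V)-F(W)\ge\langle\nabla\widehat L,\Delta\rangle+\tfrac12\langle M,V^\top V-W^\top W\rangle=\tfrac12\langle M,\Delta^\top\Delta\rangle.\tag{14}$$

Following Mei *et al.* [2017], we test the Hessian on $z_i=(I-w_iw_i^\top)\,\Xi\Delta_i$, where $\Xi$ is a $D\times D$ standard Gaussian matrix. With $g_{ii}=1$,

$$\mathbb E\,z_i^\top z_j=(D-2+g_{ij}^2)\,\Delta_i^\top\Delta_j,\qquad\mathbb E(z_i^\top x)^2\le4\|x\|^2,\qquad\mathbb E\,u_{ij}^2\le16 .$$

Taking expectations in $\operatorname{Hess}F[Z,Z]\ge0$ gives

$$0\le(D-2)\langle M,\Delta^\top\Delta\rangle+4(2C_1+4\beta\Lambda)+4C_1^2\alpha+16\beta\Gamma .$$

Combining this with (14) and $C_1\alpha=\eta$,

$$F(W)-F(V)\le\frac2{D-2}\big(2C_1+C_1\eta+4\beta(\Lambda+\Gamma)\big).\tag{15}$$

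Note that $1/(D-2)\le\delta$, $\eta/(D-2)=\delta$, and $L\le\widehat L\le L+C_1\delta$.

For (a), $\widehat\mu$ is $(1,\eta)$-regular and $\mu\le\widehat\mu\le\mu+2\delta$. The right side of (15) is at most $(6C_1+16\beta)\delta$, and undoing the smoothing adds at most $(C_1+2\beta)\delta$.

For (b), we have $t\ge8\omega\ge8/\sqrt{2D}$, so Lemma 2 gives $\Lambda=10$ and $\Gamma\le12p\sqrt D$. Substitute these in (15) and use $p=O(\log K)$. □

## 4 Related Work

### 4.1 Angular Regularizers

Xie *et al.* [2015] and Li *et al.* [2017] justify determinant-based surrogates through the alignment of their gradients with angular objectives, assuming linear independence. Theorem 1 shows the limit of that approach when $K>D$.

Regularizers that are defined for all $K$ include hyperspherical energies [Liu *et al.*, 2018], direct maximization of minimal angles [Wang *et al.*, 2020] and log-sum-exp relaxations such as $\widehat\mu$ [Lindström *et al.*, 2024]. Zörlein and Bossert [2015] optimize coherence numerically. To our knowledge, these works do not bound the quality of all local minima. Livezey *et al.* [2019] prove that the squared-correlation penalty has global minima of coherence one, which is the first row of Table 1.

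### 4.2 Packings and Optimization Landscapes

The closest landscape theorem is due to Benedetto and Fickus [2003]. They show that every local minimum of the mean squared correlation attains the second inequality of (1). Theorem 2 is an approximate counterpart for the worst pair. Separation estimates are also known for global minimizers of Green energies [Criado del Rey, 2019].

Bukh and Cox [2020] study the optimal coherence when $K-D$ is small. The matrices in Theorem 1 are classical systems of equiangular lines [Lemmens and Seidel, 1973; Jiang *et al.*, 2021], and locally optimal spherical codes are studied by Cohn *et al.* [2011].

Moving orthogonally to nearly tight constraints, as in Step 1, comes from algorithmic discrepancy theory [Lovett and Meka, 2015]. Pesenti and Vladu [2023] interpret such walks as second-order descent on a smoothed maximum. For $16D\le K\le2^{o(\sqrt D)}$, Jones and McPartlon [2020] construct vectors one at a time with inner products $O(\sqrt{\log(K/D)/D})$ and a better constant than ours. Theorem 2 obtains this order at every local minimum of one fixed function. Through Lemma 3, it also reaches the smaller scale $\sqrt{K-D}/D$ when $K$ is close to $D$.

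Theorem 3 adapts the argument of Mei *et al.* [2017] for rank-constrained semidefinite programs to a nonlinear objective with a data term.

## 5 Conclusion

With more classes than features, a regularizer that never sacrifices the minimal angle can be trapped far from the optimum. A smooth maximum of the worst and the average correlation avoids these traps: for unit coefficient vectors and $D<K=O(D)$, all of its local minima have coherence within a constant factor of the best possible. With a smoothed hinge loss and bounded features, second-order stationary points are also nearly optimal for the training problem in high dimension.

These results concern optimization, and we do not claim that larger angles alone reduce test error. We leave open whether the factor $\sqrt{\log(K/D)}$ in Theorem 2 can be removed for $D\ll K\le D^2$.
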